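# Denoising diffusion models with a noisy score: first-order Wasserstein bounds and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denoising diffusion probabilistic model (DDPM) generates a sample by repeatedly evaluating an estimated score. Arsenyan, Vardanyan and Dalalyan showed that, in dimension $D$, constant-level centered noise in $N$ evaluations adds at most about $\sqrt{D/N}$ to the Wasserstein-2 error. We first prove that, if the noise covariance is bounded, a DDPM that screens its evaluations by a majority rule has error $\sqrt D/N$ once $N$ exceeds $\sqrt D$, up to logarithms. No moment beyond the second is required. We then prove that no algorithm improves on $\sqrt D/N$, and that none improves on $\sqrt{D/N}$ below this threshold. The minimax error therefore drops abruptly near $N=\sqrt D$. Finally, we reduce the exponential prefactor of the earlier bounds and show that such a prefactor is unavoidable.

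## 1 Introduction

The task of generative modeling is to produce random vectors whose law is close to an unknown distribution $P^*$ on $\mathbb R^D$. A DDPM [HJA20] does this by simulating a reverse diffusion, with one query to an estimated score at each step. The answers may be random, for example because they are compressed or sent over a noisy channel.

Arsenyan, Vardanyan and Dalalyan [AVD25] studied this situation for two classes of targets, described by parameters $a,b,M$ recalled in Section 2.2. If the answers have bias at most $\sqrt D\varepsilon^b$ and standard deviation at most $\sqrt D\varepsilon^v$, their main theorems give

$$
\mathsf W_2(P^*,P^{\sf DDPM})\lesssim A\Big\{e^{-T_1}+\sqrt a\,\big(h_{\max}+\varepsilon^b+h_{\max}^{1/2}\varepsilon^v\big)\Big\}\sqrt D. \tag{1}
$$

Here $T_1$ determines the time horizon, $h_{\max}$ is the largest step, and $A$ equals $e^{4bM/3}$ or $e^{2bM+1}$. With exact scores, (1) gives accuracy $\varepsilon$ after about $\sqrt D/\varepsilon$ queries. With unbiased noise of constant level, it needs $D/\varepsilon^2$ queries.

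Our first question is whether noise must square the cost of sampling. Our second question, left open in [AVD25], is whether $A$ must be exponentially large.

**Contributions.**

- For noise with covariance $\preccurlyeq I_D$, a screened DDPM reaches accuracy $\varepsilon\le1$ with $\widetilde O(\sqrt D/\varepsilon)$ queries instead of $\widetilde O(D/\varepsilon^2)$. Under the trace condition of [AVD25] alone, $\widetilde O(D/\varepsilon)$ queries suffice (Theorem 2).
- Both counts are optimal among all algorithms. More generally, for noise of at least unit level, we find the minimax error up to logarithms and show that it has a phase transition (Theorem 3 and Corollary 1).
- For the unmodified DDPM, we lower the exponent in $A$ to $bM/2$, and to $bM/4$ for Gaussian convolutions. The value $bM/4$ cannot be improved. For light-tailed noise, we also replace $h_{\max}^{1/2}$ by $h_{\max}$ (Theorem 1 and Proposition 3).

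**Related work.** Koike [Koi26] obtained sharp discretization bounds for many variance schedules. These bounds involve the total $\mathbb L_2$ error of the score, so they do not vanish under constant-level noise. Vardanyan and Dalalyan [VD27] treated randomized scores for DDIM, where the noise again contributes $\sqrt{D/N}$ up to a logarithm. Section 5 discusses the analogous results for Langevin samplers and credits the tools we borrow.

**Notation.** We write $\gamma^D=\mathcal N(0,I_D)$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|X\|_{\mathbb L_2}^2=\mathbf E\|X\|^2$. The expectation of a random probability measure is the corresponding mixture. The tilt of a measure $\nu$ by $\theta$ is $\nu^\theta(dw)\propto e^{\langle\theta,w\rangle}\nu(dw)$.

We say that $\nu$ has Poincaré constant $\mathsf c$ if $\operatorname{Var}_\nu f\le \mathsf c\int\|\nabla f\|^2d\nu$ for all bounded $C^1$ functions with bounded gradient. By truncation, this extends to all $C^1$ functions in $\mathbb L_2(\nu)$. The letters $C,c$ denote positive universal constants that may change from line to line.

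## 2 Problem statement and conditions

### 2.1 Randomized score estimators and screening

Let $(X,\xi)\sim P^*\otimes\gamma^D$, $\alpha(t)=e^{-t}$ and $\beta(t)=\sqrt{1-e^{-2t}}$. Let $\pi(t,\cdot)$ be the density of $\alpha(t)X+\beta(t)\xi$, and let $s=\nabla\log\pi$ be the score. A query at $(t,x)$ returns
$$\tilde s(t,x)=\bar s(t,x)+\zeta,$$
where $\bar s$ is deterministic. The centered noise $\zeta$ is drawn afresh from a law that may depend measurably on $(t,x)$.

**Algorithm 1 (DDPM, as in [AVD25]).** Fix $0=t_0<\dots<t_{K+1}=T$ and set $h_k=t_{k+1}-t_k$. Draw $Z_0,\xi_1,\dots,\xi_{K+1}$ independently from $\gamma^D$, and iterate
$$Z_{k+1}=(1+h_k)Z_k+2h_k\tilde s(T-t_k,Z_k)+\sqrt{2h_k}\,\xi_{k+1}.$$
The law of $Z_{K+1}$ is $P^{\sf DDPM}$.

**Algorithm 2 (screened DDPM).** Fix $n\ge2$ and $r>0$. Run Algorithm 1, but at each step query the same point $n$ times. Call an answer *confirmed* if it lies within $2r$ of more than $n/2$ of the answers, itself included. Use the first confirmed answer, or the first answer if none is confirmed.

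We write $\alpha_k,\beta_k,\pi_k,s_k$ for $\alpha,\beta,\pi,s$ at time $T-t_k$. We set $\sigma_k=\beta_k/\alpha_k$ and $\delta=h_K$. The *mesh* of the grid is
$$h=\delta\vee\max_{k<K}h_k/\beta_{k+1}^2 .$$

### 2.2 Conditions on the target

Let $\nu_{\sigma,x}(dw)\propto e^{-\|w-x\|^2/(2\sigma^2)}P^*(dw)$ be the law of $X$ given $X+\sigma\xi=x$.

**Assumption 1.** We have $\mathbf E\|X\|^2\le D$. There are nondecreasing functions $\varphi,\psi$ such that every $\nu_{\sigma,x}$ has covariance $\preccurlyeq\varphi(\sigma)I_D$ and Poincaré constant $\psi(\sigma)$. For some $L,\Gamma\ge1$,
$$\varphi(\sigma)\le L\sigma^2\quad\text{for all }\sigma>0,\qquad \int_0^\infty\frac{\sqrt{\varphi(\sigma)\psi(\sigma)}}{\sigma^2}\,d\sigma\le\Gamma .$$

The theorems of [AVD25] assume the moment bound and the covariance bound, with one of the functions
$$
\text{(I)}\quad\varphi(\sigma)=\frac{\sigma^2}{1+m\sigma^2}+\frac{bM^2\sigma^4}{(1+M\sigma^2)^2},\qquad\qquad
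\text{(II)}\quad\varphi(\sigma)=b\wedge\frac{\sigma^2}{(1-M\sigma^2)_+}.
$$
In class (I), $m>0$ and we set $a=1\vee(m^{-1}+b)$. In class (II), $b>0$ and we set $a=1\vee b$. The first class contains the strongly log-concave laws, and the second contains the semi-log-concave laws with bounded support. For both classes, the Poincaré condition is automatic.

**Proposition 1.** *Every target in class (I) or (II) satisfies Assumption 1 with*
$$L=1+bM,\qquad \Gamma=4\sqrt{aL}\,e^{bM/2}.$$
*Suppose moreover that $P^*$ is the convolution of $\mathcal N(0,I_D/M)$ with a law whose support has diameter at most $2\sqrt b$, a special case of (I) with $m=M$. Then one can take $\Gamma=C\sqrt a\,L\,e^{bM/4}$.*

### 2.3 Conditions on the score estimator

**Assumption 2.** For every $(t,x)$,
$$\|\bar s(t,x)-s(t,x)\|\le\sqrt D\,\varepsilon^b,\qquad \mathbf E\|\zeta\|^2\le V,\qquad \operatorname{Cov}(\zeta)\preccurlyeq vI_D .$$

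Without loss of generality, $0<V/D\le v\le V$. The assumption of [AVD25] is the case $v=V=D(\varepsilon^v)^2$. Isotropic noise of the same level has $v=(\varepsilon^v)^2$.

## 3 Preliminary considerations

In this section, Assumption 1 holds and $Lh\le1/8$. The lemmas are proved in Appendix C.

### 3.1 The exact reverse chain

Let $\mu_k(y)=\nu_{\sigma_k,y/\alpha_k}$, and let $\bar x_k(y)$ be its mean. This is the output law of the exact reverse process started from $y$ at step $k$. Tweedie's formulas give

$$
s_k(y)=\frac{\alpha_k\bar x_k(y)-y}{\beta_k^2},\qquad \nabla s_k(y)=\frac{\alpha_k^2}{\beta_k^4}\operatorname{Cov}(\mu_k(y))-\frac{I_D}{\beta_k^2}. \tag{2}
$$

In particular, $s_k$ is $L/\beta_k^2$-Lipschitz. For $k<K$, Bayes' formula gives the exact reverse transition
$$R_k(u,dy)\propto\pi_{k+1}(y)\exp\Big(-\frac{\|y-e^{h_k}u\|^2}{2(e^{2h_k}-1)}\Big)dy .$$
By the Markov property, $\mu_k(u)=\int\mu_{k+1}(y)R_k(u,dy)$. By Tweedie's formula, the mean of $R_k(u,\cdot)$ is
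$$G_k(u)=e^{h_k}u+2\sinh(h_k)s_k(u).$$

**Lemma 1.** *For all $k<K$ and $u\in\mathbb R^D$,*
$$\mathsf W_2\big(R_k(u,\cdot),\mathcal N(G_k(u),2h_kI_D)\big)\le CLh\sqrt{h_kD}.$$

### 3.2 The effect of a centered perturbation

Moving $y$ tilts the measure $\mu_k(y)$. A small centered random tilt has only a second-order effect, in every dimension.

**Lemma 2.** *Let $\nu$ have Poincaré constant $\mathsf c$ and finite exponential moments of all orders. If $\theta$ is a centered random vector with $\mathsf c\|\theta\|^2\le1/2$ almost surely, then*
$$\chi^2(\mathbf E\nu^\theta\,\|\,\nu)\le2\mathsf c^2\|\operatorname{Cov}\theta\|_F^2 .$$

**Lemma 3.** *There are numbers $\ell_0,\dots,\ell_K\ge0$ satisfying*

$$
\ell_k\beta_k\le\Gamma,\qquad\sum_{k<K}\frac{h_k\ell_{k+1}}{\beta_{k+1}}\le2\Gamma, \tag{3}
$$

*such that the following statements hold for all $k\le K$ and $y,y'\in\mathbb R^D$.*

*(a) $\mathsf W_2(\mu_k(y),\mu_k(y'))\le2\ell_k\|y-y'\|$.*

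*(b) If $J$ is centered and $\|J\|\le\beta_k/\sqrt{8L}$ almost surely, then*
$$\mathsf W_2\big(\mathbf E\mu_k(y+J),\mu_k(y)\big)\le C\sqrt L\,\frac{\ell_k}{\beta_k}\,\|\operatorname{Cov}J\|_F .$$

The noise moves the iterate by $J=2h_k\zeta$, so part (b) tolerates $\|\zeta\|$ of order $1/h$. The Gaussian increment of a single step only hides noise of norm $h^{-1/2}$. This difference is what allows about $\sqrt V$ steps rather than $V$.

## 4 Main results: upper and lower bounds on the error

### 4.1 The unmodified DDPM

**Theorem 1.** *There is a universal $c_0>0$ with the following property. Let Assumptions 1 and 2 hold, let $T\ge1/2$, and let $h\le c_0/(L\vee\Gamma)$. Then*

$$
\mathsf W_2(P^*,P^{\sf DDPM})\le C\sqrt{LD\delta}+C\Gamma\Big\{\big(e^{-T}+L^{3/2}h+\varepsilon^b\big)\sqrt D+\sqrt L\,\mathfrak N\Big\}, \tag{4}
$$

*where the noise term $\mathfrak N$ can be chosen in either of two ways.*

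*(a) Suppose that at every $(t,x)$ the noise is a sum $\zeta'+\zeta''$ of two centered, possibly dependent vectors, with joint law measurable in $(t,x)$, such that*
$$\|\zeta'\|\le\frac1{6h\sqrt L}\ \text{ a.s.},\qquad\|\operatorname{Cov}\zeta'\|_F\le F,\qquad\|\zeta''\|_{\mathbb L_2}\le\tau .$$
*Then one can take $\mathfrak N=hF+\sqrt h\,\tau$. In particular, $\mathfrak N=\sqrt{hV}$ is always allowed.*

*(b) Suppose that at every $(t,x)$, either $\mathbf Ee^{\langle u,\zeta\rangle}\le e^{\kappa^2\|u\|^2/2}$ for all $u$, or $\zeta$ has independent coordinates with fourth moments at most $\kappa^4$. Then one can take $\mathfrak N=h\kappa^2\sqrt D$.*

**Remark 1 (Comparison with (1)).** The grid of [AVD25] has $\delta=e^{-2T_1}/2$ and $e^{-T}=e^{-T_1}/\sqrt{6a}$. On its arithmetic part, $\beta_{k+1}^2\ge5/6$. On its geometric part, $h_k=q(T-t_k)$ with $q\le2h_{\max}/\log6$. Since $\beta(t)^{-2}\le1+1/(2t)$, it follows that $h\le2h_{\max}$ whenever $h_{\max}\le1/4$.

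Taking $\mathfrak N=\sqrt{hV}$ and using Proposition 1, we obtain (1) for both classes with
$$A=C(1+bM)^2e^{bM/2}.$$
The mesh condition excludes only cases where the bound of [AVD25] exceeds $c\sqrt D$. An error of $\sqrt D$ is already achieved by the constant output $0$.

Under second moments alone, Algorithm 1 cannot do better than the square-root rate.

**Proposition 2.** *Let $P^*=\gamma^D$ and take any grid with all $h_k<1$. The supremum of $\mathsf W_2(P^*,P^{\sf DDPM})$ over unbiased estimators with noise covariance $(V/D)I_D$ is at least $2(1-e^{-T})\sqrt{V/(K+1)}$.*

### 4.2 The screened DDPM under second moments only

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $T\ge1/2$, and let*
$$h\le\frac{c_0}{L\vee\Gamma}\wedge\frac1{144\sqrt{LV}} .$$
*Run Algorithm 2 with $r=1/(36h\sqrt L)$ and with the least $n\ge2$ such that $8n2^{-n}\le h^2$, so that $n\le C\log(1/h)$. Then the law of its output satisfies (4) with*
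$$\mathfrak N=h\sqrt{vV}.$$

For isotropic noise, the term $h_{\max}^{1/2}\varepsilon^v$ in (1) thus becomes $h_{\max}(\varepsilon^v)^2$. The noise may have heavy tails, dependent coordinates and a law that varies with the query.

### 4.3 Optimality among all algorithms

Fix $L\ge1$ and $\Gamma\ge2$. Define the minimax error
$$\mathcal R_N=\inf\ \sup\ \mathsf W_2(P^*,\text{law of the output}).$$
The infimum is over all randomized algorithms making at most $N$ adaptive queries. The supremum is over all targets and estimators satisfying Assumptions 1 and 2 with $\varepsilon^b=0$. Put
$$r_N^{\rm slow}=\sqrt D\wedge\sqrt{V/N},\qquad r_N^{\rm fast}=r_N^{\rm slow}\wedge\frac{\sqrt{vV}}N .$$

**Theorem 3.** *There are universal constants $c,c_1>0$ such that:*

*(a) $\mathcal R_N\ge c\,r_N^{\rm fast}$ for every $N\ge1$;*

*(b) $\mathcal R_N\ge c\,r_N^{\rm slow}$ whenever $1\le N\le c_1\sqrt{V/\log(2D)}$.*

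*Both bounds hold even if the target is known to be Gaussian with covariance $I_D/2$.*

**Corollary 1.** *Let $V\ge D$. There is a constant $C'$, depending only on $L$ and $\Gamma$, such that*
$$
\begin{aligned}
c\,r_N^{\rm slow}&\le\mathcal R_N\le C'r_N^{\rm slow}\sqrt{\log(2N)}&&\text{if }N\le c_1\sqrt{V/\log(2D)},\\
c\,r_N^{\rm fast}&\le\mathcal R_N\le C'r_N^{\rm fast}\log^2(2N)&&\text{if }N\ge C'\sqrt V\log^2(2N).
\end{aligned}
$$

**Remark 2 (Informal statement).** Take $v=1$ and $V=D$. Up to logarithms,
$$\mathcal R_N\asymp\begin{cases}\sqrt{D/N},&N\ll\sqrt D,\\ \sqrt D/N,&N\gg\sqrt D.\end{cases}$$
The error falls from about $D^{1/4}$ to about $1$ while $N$ changes only by a polylogarithmic factor. In particular, the restriction $h\lesssim V^{-1/2}$ in Theorem 2 cannot be dropped.

### 4.4 The exponential prefactor

**Proposition 3.** *For every $\lambda\ge4$, each of the classes (I) and (II) contains a target on $\mathbb R$ with $a=1$, $bM=\lambda$ and the following property. If*
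$$\limsup_{h\to0,\ T\to\infty}\mathsf W_2(P^*,P^{\sf DDPM})\le A\varepsilon^b$$
*for all $\varepsilon^b>0$ and all deterministic estimators with bias at most $\varepsilon^b$, then $A\ge c\lambda^{-2}e^{\lambda/4}$. In class (I), this target is a Gaussian convolution.*

Together with Proposition 1 and Theorem 1, this shows that $bM/4$ is the exact exponent for Gaussian convolutions.

## 5 Relation to prior work: further discussion

The closest work falls into three groups.

The first uses **synchronous couplings** of diffusion samplers [AVD25, Koi26, VD27]. In these couplings, all of the score noise enters the distance between the two trajectories, which limits the rate to $N^{-1/2}$. We keep the recursion on squared distances from [AVD25], but apply it only to the part of the error that Lemma 3 does not absorb.

The second uses **Gaussian convolution inequalities** for stochastic-gradient samplers [DNR23, PW26a, PW26b]. The noise is hidden in the Gaussian increment of the same step. Theorem 1(b) adapts this idea to DDPMs. A split into a covariance term and a tail term appears in [PW26a, Theorem 2.5]. Proposition 2 is the DDPM version of the spike examples in [PW26b]; see also [XR26]. Our Lemma 3(b) hides the noise in the entire remaining reverse process. This is what lets the screening radius be large enough to keep the bias of order $h$.

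The third concerns **query complexity with stochastic gradients**. In total variation, [CCDR26] proves that bounded variance leads to a cost proportional to $1/\varepsilon$. For well-conditioned log-concave targets, its upper bound is $\widetilde O(\sqrt D(1+V/\varepsilon))$, and its lower bound is one-dimensional. That paper also notes that its method extends to diffusion models. Fixed dimensions are studied in [OW26]. Theorem 3(a) combines the rare-revelation construction of [CCDR26] with Assouad's method. We know of no earlier result giving the rate $\sqrt{vV}/N$ under second moments alone, or the transition at $N\approx\sqrt V$.

Several tools come from elsewhere:

- The majority rule is a variant of robust selection [NY83, HS16].
- The auxiliary chain is inspired by shifted composition [AC24], and the intermediate kernel in Lemma 3 by the proximal sampler [LST21].
- Iterating a Poincaré inequality is standard in higher-order concentration [GS19]. Related expansions of tilts appear in [BK26].
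- Proposition 1 uses variance decay under stochastic localization [CE22] and estimates for mixtures in the style of [CM10, BGMZ18].
- Theorem 3(b) adapts tracing arguments from differential privacy [DSSUV15, CWZ21].

## 6 Conclusion

After screening, noise with bounded covariance is compatible with the rate $\sqrt D/N$ of the noiseless DDPM. This rate is optimal among all algorithms, and it becomes available only after about $\sqrt D$ queries.

Some questions remain. Our bounds leave logarithmic gaps, and we do not determine the minimax error for $V<D$. Outside Gaussian convolutions, the best exponent of the prefactor lies between $bM/4$ and $bM/2$. Finally, as in [AVD25], our conditions on the estimator are uniform in the query point.

# Appendix

We use four standard facts.

**(F1)** A density with $-\nabla^2\log\nu\succcurlyeq I_D/\mathsf c$ has Poincaré constant $\mathsf c$, and hence covariance $\preccurlyeq\mathsf cI_D$ [BGL14].

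**(F2)** If $\nu$ has Poincaré constant $\mathsf c$, then $\mathsf W_2^2(\nu',\nu)\le4\mathsf c\,\chi^2(\nu'\|\nu)$ for every $\nu'$. For smooth positive densities $\nu$, see [Liu20]. In general, convolve both measures with $\mathcal N(0,\epsilon I_D)$ and let $\epsilon\to0$. The convolution does not increase $\chi^2$ and adds at most $\epsilon$ to $\mathsf c$.

**(F3)** For $Q=\mathcal N(x,\varsigma^2I_D)$, the Talagrand and log-Sobolev inequalities [BGL14] give
$$\mathsf W_2^2(\nu,Q)\le2\varsigma^2\,\mathrm{KL}(\nu\|Q)\le\varsigma^4\int\Big\|\nabla\log\frac{d\nu}{dQ}\Big\|^2d\nu .$$

**(F4)** The function $\mathsf W_2^2$ is jointly convex, and optimal couplings can be chosen measurably in a parameter [Vil09, Theorem 4.8 and Corollary 5.22].

## A Classes of targets: proof of Proposition 1

In both classes, $\varphi$ is nondecreasing and $\varphi(\sigma)\le a\wedge L\sigma^2$. Hence $\int_0^\infty\varphi(\sigma)\sigma^{-2}d\sigma\le2\sqrt{aL}$. For the first claim, it therefore suffices to show that $\psi=e^{1+bM}\varphi$ is admissible.

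Fix $(\sigma,x)$, and put $\lambda=\sigma^{-2}$ and $\bar\varphi(u)=\varphi(u^{-1/2})$. Let $W\sim\nu_{\sigma,x}$ and observe the process $uW+B_u$, where $B$ is an independent Brownian motion. The conditional law of $W$ at time $u$ has the form $\nu_{(\lambda+u)^{-1/2},x'}$. Denote its moments by the subscript $u$.

Let $f$ be a bounded $C^1$ function with bounded gradient. The filtering equation reads $d\,\mathbf E_uf=\langle\operatorname{Cov}_u(f,W),d\bar B_u\rangle$, where $\bar B$ is the innovation Brownian motion. Thus $g(u)=\mathbf E\operatorname{Var}_uf$ satisfies, by Cauchy–Schwarz,
$$g'(u)=-\mathbf E\|\operatorname{Cov}_u(f,W)\|^2\ge-\bar\varphi(\lambda+u)\,g(u).$$
Also, by dominated convergence,
$$u\,g(u)\le u\,\mathbf E\big(f(W)-f(W+B_u/u)\big)^2\longrightarrow\mathbf E\|\nabla f(W)\|^2 .$$
It follows that $\nu_{\sigma,x}$ has Poincaré constant $\limsup_{U\to\infty}U^{-1}\exp\int_\lambda^U\bar\varphi$.

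In class (I), $\bar\varphi(u)=(u+m)^{-1}+bM^2(u+M)^{-2}$. The constant is then at most $e^{bM}/(\lambda+m)\le e^{bM}\varphi(\sigma)$. In class (II), $\bar\varphi$ equals $b$ up to $M+1/b$, and $(u-M)^{-1}$ afterwards. The constant is then at most $e^{1+bM}\varphi(\sigma)$. This proves the first claim.

For a Gaussian convolution, $\nu_{\sigma,x}$ is a mixture of the laws $\mathcal N\big(\frac{Mw+\lambda x}{M+\lambda},\frac{I_D}{M+\lambda}\big)$. After rescaling by $\sqrt{M+\lambda}$, it is a mixture of laws $\gamma_z=\mathcal N(z,I_D)$ whose centers are at most $2\sqrt{bM}$ apart.

Take two centers $z,z'$, and choose coordinates in which they are $(\pm r,0,\dots,0)$. Let $\gamma$ be the standard normal density and $k(t)=\int_{t-r}^{t+r}\gamma$. Then
$$\gamma_zf-\gamma_{z'}f=\iint\partial_1f(t,y)\,k(t)\,dt\,\gamma^{D-1}(dy).$$
Moreover,
$$\int_{\mathbb R}\frac{k(t)^2\,dt}{\gamma(t-r)+\gamma(t+r)}\le2\int_{-r}^\infty\frac{(\int_t^\infty\gamma)^2}{\gamma(t)}\,dt\le C(1+r)e^{r^2/2}.$$
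Since $r^2\le bM$, Cauchy–Schwarz gives
$$(\gamma_zf-\gamma_{z'}f)^2\le C\sqrt L\,e^{bM/2}\int\|\nabla f\|^2\,d(\gamma_z+\gamma_{z'}).$$
The variance of $f$ under the mixture is $\mathbf E\operatorname{Var}_{\gamma_z}f+\frac12\mathbf E(\gamma_zf-\gamma_{z'}f)^2$, with $z,z'$ independent centers. Undoing the scaling shows that $\psi=C\sqrt Le^{bM/2}\varphi$ is admissible. This proves the second claim. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 1

Part (b) uses the following lemma, proved in Appendix C.

**Lemma 4.** *Let $\zeta$ be as in Theorem 1(b), and let $\xi\sim\gamma^D$ be independent of $\zeta$. For every $t>0$,*
$$\mathsf W_2\big(\mathrm{Law}(\xi+\sqrt t\,\zeta),\gamma^D\big)\le Ct\kappa^2\sqrt D .$$

Take $c_0\le1/8$ and set
$$\mathcal E=(e^{-T}+L^{3/2}h+\varepsilon^b)\sqrt D+\sqrt L\,\mathfrak N .$$
In case (b), put $\zeta'=0$, $\zeta''=\zeta$ and $F=0$. With $H_k(z)=(1+h_k)z+2h_ks_k(z)$, a step of the algorithm reads
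$$Z_{k+1}=H_k(Z_k)+2h_k(e_k+\zeta_k'+\zeta_k'')+\sqrt{2h_k}\,\xi_{k+1}.$$
The bias $e_k$ is a function of $Z_k$ with $\|e_k\|\le\sqrt D\varepsilon^b$. The noise $\zeta_k=\zeta_k'+\zeta_k''$ satisfies

$$
\sqrt h\,\|\zeta_k\|_{\mathbb L_2}\le\sqrt D+\mathfrak N. \tag{5}
$$

In case (a), this follows from $\mathbf E\|\zeta_k'\|^2\le\sqrt DF$. In case (b), it follows from $\mathbf E\|\zeta_k\|^2\le\kappa^2D$.

Since $s_k$ and $\bar x_k$ are Lipschitz, the quantity
$$S=\max_{k\le K}\big(\|Z_k\|_{\mathbb L_2}+\|\bar x_k(Z_k)\|_{\mathbb L_2}\big)$$
is finite. We also record that, for $k<K$,

$$
\beta_{k+1}^2\le\beta_k^2\le\beta_{k+1}^2+2h_k\le\tfrac54\beta_{k+1}^2. \tag{6}
$$

**Step 1: an auxiliary chain.** We construct $(U_k)_{k\le K}$ jointly with $(Z_k)$, starting from $U_0=Z_0$. Let $\mathcal F_k$ be the history up to $(Z_k,U_k)$. Given $\mathcal F_k$, we draw $U_k'\sim R_k(U_k,\cdot)$ together with the variables of the algorithm, as follows.

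- In case (a), couple $U_k'$ optimally with $G_k(U_k)+\sqrt{2h_k}\xi_{k+1}$. Draw $(\zeta_k',\zeta_k'')$ independently of this pair.
- In case (b), draw $\xi_{k+1}$ and $\zeta_k$ independently. Couple $U_k'$ optimally with $G_k(U_k)+\sqrt{2h_k}\xi_{k+1}+2h_k\zeta_k$.

In both cases, $(Z_k)$ has the law prescribed by Algorithm 1. The vector
$$\eta_k=G_k(U_k)+\sqrt{2h_k}\,\xi_{k+1}+2h_k\zeta_k''-U_k'$$
is centered given $\mathcal F_k$. By Lemma 1, together with Lemma 4 in case (b),
$$\|\eta_k\|_{\mathbb L_2}\le C\sqrt{h_k}\,(Lh\sqrt D+\mathfrak N)\le C\sqrt{h_k/L}\;\mathcal E .$$
Put $\rho_k=Lh_k/\beta_{k+1}^2\le1/8$ and $q_k=(1-\rho_k)\beta_{k+1}/\beta_k$. We define $U_{k+1}$ by requiring that $\Delta_k=Z_k-U_k$ satisfy
$$\Delta_{k+1}=q_k\Delta_k+\eta_k .$$
By orthogonality, $x_k=\|\Delta_k\|_{\mathbb L_2}/\beta_k$ obeys
$$x_{k+1}^2\le(1-\rho_k)x_k^2+C\rho_k\,\mathcal E^2/L^2.$$
Since $x_0=0$, induction gives

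$$
\|\Delta_k\|_{\mathbb L_2}\le C\beta_k\,\mathcal E/L\qquad(k\le K). \tag{7}
$$

**Step 2: the dynamics of the auxiliary chain.** Substituting the definitions gives
$$U_{k+1}=U_k'+2h_k\zeta_k'+d_k,$$
where
$$d_k=(H_k-G_k)(Z_k)+2h_ke_k+\big[G_k(Z_k)-G_k(U_k)-\Delta_k\big]+(1-q_k)\Delta_k .$$
By Taylor's formula, (2) and $h_k\le\beta_k^2$,
$$\|(H_k-G_k)(z)\|\le C\big(h_k^2\|z\|+h_k^3\|s_k(z)\|\big)\le Ch_k^2\big(\|z\|+\|\bar x_k(z)\|\big).$$
The map $G_k-\mathrm{id}$ is $C\rho_k$-Lipschitz, and (6) gives $0\le1-q_k\le3\rho_k$. With (6) and (7), we obtain

$$
\|d_k\|_{\mathbb L_2}\le C\frac{h_k}{\beta_{k+1}}(\mathcal E+hS). \tag{8}
$$

**Step 3: telescoping the output laws.** Let $Q_k=\mathbf E\mu_k(U_k)$. The transition from $U_k$ to $U_k'$ is exact, so $Q_k=\mathbf E\mu_{k+1}(U_k')$.

Given $(\mathcal F_k,U_k')$, the vector $J=2h_k\zeta_k'$ is centered and satisfies
$$\|J\|\le\frac{\beta_{k+1}}{3\sqrt L},\qquad \|\operatorname{Cov}J\|_F\le4h_k^2F.$$
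Apply Lemma 3(b) conditionally to $J$, and Lemma 3(a) to the shift $d_k$. By (F4), (8) and $\sqrt L\,hF\le\mathcal E$,
$$
\mathsf W_2(Q_k,Q_{k+1})\le C\sqrt L\,\frac{\ell_{k+1}}{\beta_{k+1}}h_k^2F+2\ell_{k+1}\|d_k\|_{\mathbb L_2}\le C\frac{h_k\ell_{k+1}}{\beta_{k+1}}(\mathcal E+hS).
$$
For $X\sim P^*$ independent of $Z_0$, we have $P^*=\mathbf E\mu_0(\alpha_0X+\beta_0Z_0)$. Lemma 3(a), (3) and $T\ge1/2$ then give
$$\mathsf W_2(P^*,Q_0)\le4\ell_0\alpha_0\sqrt D\le C\Gamma e^{-T}\sqrt D.$$
Similarly, (3) and (7) give $\mathsf W_2(Q_k,\mathbf E\mu_k(Z_k))\le C\Gamma\mathcal E$. Summing these bounds with (3), we get

$$
\mathsf W_2\big(P^*,\mathbf E\mu_k(Z_k)\big)\le C\Gamma(\mathcal E+hS)\qquad(k\le K). \tag{9}
$$

**Step 4: the moments of the iterates.** By Jensen's inequality and (9),
$$\|\bar x_k(Z_k)\|_{\mathbb L_2}\le S_1:=\sqrt D+C\Gamma(\mathcal E+hS).$$
For $k<K$, put $g_k=h_k(1+\alpha_k^2)/\beta_k^2\in[h_k,1]$. By (2),
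$$\mathbf E[Z_{k+1}\mid\mathcal F_k]=(1-g_k)Z_k+g_k\Big(\frac{2\alpha_k}{1+\alpha_k^2}\bar x_k(Z_k)+\frac{2h_k}{g_k}e_k\Big).$$
Convexity and orthogonality give
$$\|Z_{k+1}\|_{\mathbb L_2}^2\le(1-g_k)\|Z_k\|_{\mathbb L_2}^2+g_k\Big[(S_1+2\sqrt D\varepsilon^b)^2+2D+4h\|\zeta_k\|_{\mathbb L_2}^2\Big].$$
By induction and (5), $S\le C(\sqrt D+\Gamma\mathcal E+\Gamma hS)$. Since $\Gamma h\le c_0$, a small enough $c_0$ gives $S\le C(\sqrt D+\Gamma\mathcal E)$. Hence $hS\le C\mathcal E$, and the right side of (9) is at most $C\Gamma\mathcal E$.

**Step 5: the last iterate.** By (2),
$$Z_{K+1}=(1-\delta\coth\delta)Z_K+\frac{\delta}{\sinh\delta}\bar x_K(Z_K)+2\delta(e_K+\zeta_K)+\sqrt{2\delta}\,\xi_{K+1}.$$
The first coefficient is $O(\delta^2)$ and the second is $1+O(\delta^2)$. Using $\delta\le h$, $hS\le C\mathcal E$ and (5), we get
$$\|Z_{K+1}-\bar x_K(Z_K)\|_{\mathbb L_2}\le C(\mathcal E+\sqrt{D\delta}).$$
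Draw $X'\sim\mu_K(Z_K)$ given $Z_K$. Then $\mathbf E\|X'-\bar x_K(Z_K)\|^2\le DL\sigma_K^2\le3DL\delta$. Combining these two bounds with (9) for $k=K$ proves (4). ∎

### B.2 Proof of Theorem 2

Algorithm 2 is Algorithm 1 run with a new randomized estimator. We check the conditions of Theorem 1(a) for this estimator.

Fix a query point. Let $\zeta_1,\dots,\zeta_n$ be the noises of the $n$ answers, $\Sigma$ their covariance, and $\zeta_*$ the noise of the selected answer. Call $\zeta_i$ *small* if $\|\zeta_i\|\le r$. By Markov's inequality,
$$q:=\mathbf P(\|\zeta_1\|>r)\le V/r^2\le1/16 .$$
Let $\Omega$ be the event that more than $n/2$ noises are small. Let $E_i$ be the event that none of $\zeta_1,\dots,\zeta_{i-1}$ is small. The event $E_i$ is independent of $\zeta_i$ and has probability $q^{i-1}$.

**On $\Omega$.** Every answer with small noise is confirmed. Every confirmed answer lies within $2r$ of an answer with small noise, because two majorities intersect. So $\|\zeta_*\|\le3r$, and the $i$-th answer can be selected only if $E_i$ holds. Therefore

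$$
\mathbf E[\zeta_*\zeta_*^{\top}\mathbf 1_\Omega]\preccurlyeq\sum_iq^{i-1}\Sigma\preccurlyeq2\Sigma. \tag{10}
$$

For a unit vector $u$, the same observation gives

$$
\mathbf E\big[|\langle u,\zeta_*-\zeta_1\rangle|\mathbf 1_\Omega\big]\le\mathbf E\big[|\langle u,\zeta_1\rangle|\mathbf 1_{E_2}\big]+\sum_{i\ge2}\mathbf E\big[|\langle u,\zeta_i\rangle|\mathbf 1_{E_i}\big]\le\sqrt{vq}+\frac{\sqrt v\,q}{1-q}\le\frac{2\sqrt{vV}}r. \tag{11}
$$

**On $\Omega^c$.** For each $i$, at least $n/2-1$ of the other noises are not small. This event is independent of $\zeta_i$ and has probability at most $2^{n-1}q^{n/2-1}\le8\cdot2^{-n}$. Hence

$$
\sum_{i=1}^n\mathbf E[\|\zeta_i\|^2\mathbf 1_{\Omega^c}]\le8n2^{-n}V\le h^2V. \tag{12}
$$

**Conclusion.** Since $\mathbf E\zeta_1=0$, (11) and (12) bound the additional bias:
$$\|\mathbf E\zeta_*\|\le72h\sqrt{LvV}+2h\sqrt V .$$
Let $\zeta'$ and $\zeta''$ be the centered versions of $\zeta_*\mathbf 1_\Omega$ and $\zeta_*\mathbf 1_{\Omega^c}$. By (10) and (12),
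$$\|\zeta'\|\le6r=\frac1{6h\sqrt L},\qquad\|\operatorname{Cov}\zeta'\|_F\le2\|\Sigma\|_F\le2\sqrt{vV},\qquad\|\zeta''\|_{\mathbb L_2}\le h\sqrt V .$$
Now apply Theorem 1(a). The terms containing $h\sqrt V$ are absorbed because $\sqrt V\le\sqrt D+\sqrt{vV}$. Indeed, either $v\ge1$, or $V\le Dv\le D$. ∎

### B.3 Proof of Theorem 3

Let $d=\lfloor V/v\rfloor$, so that $1\le d\le D$ and $V/2\le dv\le V$. Identify $\mathbb R^d$ with the span of the first $d$ coordinates. For $\theta\in\mathbb R^d$ with $\|\theta\|^2\le D/2$, the target $P_\theta=\mathcal N(\theta,I_D/2)$ satisfies Assumption 1 with $\varphi=\psi=\sigma^2/(1+2\sigma^2)$, $L=1$ and $\Gamma=2$.

Let $\omega\in\mathbb R^d$ be centered with covariance $\preccurlyeq(v/4)I_d$. Then
$$\tilde s(t,x)=\frac{\alpha(t)(\theta+\omega)-x}{1-\alpha(t)^2/2}$$
is an unbiased estimator of the score of $P_\theta$ that satisfies Assumption 2.

Fix an algorithm and let $\varepsilon$ be its worst-case error. With the estimators above, its output $Z$ is a fixed function of $\theta+\omega_1,\dots,\theta+\omega_N$ and an independent seed. Here $\omega_1,\dots,\omega_N$ are independent copies of $\omega$.

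**Proof of (a).** Set
$$\rho=\frac v{20N}\wedge\sqrt{\frac v{40N}}\wedge\sqrt{\frac D{2d}},\qquad p=\frac{4\rho^2}v\le1,\qquad R=1\vee2\rho .$$
Then $R\rho\le v/(20N)$. Take $\theta\in\{-\rho,\rho\}^d$. Let the $i$-th coordinate of $\theta+\omega$ be $\theta_iB_i/p$, where the $B_i$ are independent Bernoulli$(p)$ variables. This noise is admissible.

The function $f(x)=R\sin(x/R)$ is 1-Lipschitz. Define
$$\epsilon_i(\theta)=\big|\mathbf E_\theta f(Z_i)-\mathbf E_\theta f(X_i)\big|,\qquad X\sim P_\theta .$$
An optimal coupling of $Z$ and $X$ shows that $\sum_i\epsilon_i(\theta)^2\le\varepsilon^2$.

The quantity $\mathbf E_\theta f(X_i)=Re^{-1/(4R^2)}\sin(\theta_i/R)$ has the sign of $\theta_i$ and modulus at least $0.7\rho$. Let $\theta'$ be $\theta$ with its $i$-th sign flipped. Run the algorithm under $\theta$ and $\theta'$ with the same seed and the same Bernoulli variables. The two runs agree unless $B_i=1$ in some query. Hence
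$$|\mathbf E_\theta f(Z_i)-\mathbf E_{\theta'}f(Z_i)|\le2RNp\le0.4\rho .$$
It follows that $\epsilon_i(\theta)+\epsilon_i(\theta')\ge\rho$. Averaging over $\theta$ gives $\varepsilon^2\ge d\rho^2/4$, so $\varepsilon\ge c\,r_N^{\rm fast}$.

**Proof of (b).** If $N\le v$, then $r_N^{\rm fast}=r_N^{\rm slow}$ and part (a) applies. So assume $N>v$. The hypothesis gives $N^2\log(2D)\le c_1^2V\le2c_1^2dN$. For $c_1$ small enough, this implies
$$d\ge200,\qquad N\le3N\log(2D)\le d .$$
Since $d\ge V/(2N)$, we may also assume that $\varepsilon\le\sqrt d/80$.

We will show that an accurate output must correlate with the noise vectors it has seen, while a true sample correlates with none of them.

*A random noise law.* Put $\varsigma^2=v/8$ and $n=3d^3$. Draw a list $g=(g_1,\dots,g_n)$ of independent $\mathcal N(0,\varsigma^2I_d)$ vectors. Given $g$, let $\omega$ be uniform on $\{\pm g_1,\dots,\pm g_n\}$. Call $g$ *good* if this noise is admissible. Since
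$$\mathbf E\Big\|\frac1n\sum_jg_jg_j^\top-\varsigma^2I_d\Big\|_F^2=\frac{\varsigma^4d(d+1)}n,$$
the list fails to be good with probability at most $d(d+1)/n$. Let $\mathcal D$ be the event that the $N$ noises use distinct indices. Then $\mathbf P(\mathcal D^c)\le N^2/n$, and so

$$
\mathbf P(g\text{ is not good})+\mathbf P(\mathcal D^c)\le1/d. \tag{13}
$$

Conditionally on $\mathcal D$, and averaged over $g$, the vectors $\omega_1,\dots,\omega_N$ are independent with law $\mathcal N(0,\varsigma^2I_d)$.

Independently of $g$, draw $\theta$ from the density $\varpi(\theta)=\prod_i2\cos^2(\pi\theta_i)$ on $[-\frac12,\frac12]^d$. Given $\theta$, draw $X\sim P_\theta$ independently of everything else. Define
$$Y=(\sin Z_i)_{i\le d},\qquad Y^*=(\sin X_i)_{i\le d},$$
$$\mathsf m(\theta)=\mathbf E[Y\mid\theta,\mathcal D],\qquad\mathsf m^*(\theta)=\mathbf E[Y^*\mid\theta]=e^{-1/4}(\sin\theta_i)_{i\le d}.$$
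Given $(\theta,g)$, the laws of $Y$ and $Y^*$ are within $\mathsf W_2$ distance $\varepsilon$ if $g$ is good. They are always within $2\sqrt d$. By (13), for every $\theta$ in the cube,
$$\|\mathsf m(\theta)-\mathsf m^*(\theta)\|\le\varepsilon+2/\sqrt d\le\sqrt d/40 .$$

*The output correlates with the noise.* The function $\mathsf m$ is smooth, being a Gaussian average of a bounded function. The density $\varpi$ vanishes on the boundary of the cube, and $\mathbf E\|\nabla\log\varpi(\theta)\|^2=4\pi^2d$. Integration by parts gives
$$\mathbf E\operatorname{div}\mathsf m=\mathbf E\operatorname{div}\mathsf m^*-\mathbf E\langle\mathsf m-\mathsf m^*,\nabla\log\varpi\rangle\ge\Big(e^{-1/4}\cos\tfrac12-\frac{2\pi}{40}\Big)d\ge\frac d2 .$$
Differentiating the Gaussian density of the observations in $\theta$, we deduce that
$$\mathbf E\Big[\Big\langle Y-\mathsf m^*(\theta),\sum_{j\le N}\omega_j\Big\rangle\,\Big|\,\mathcal D\Big]=\varsigma^2\,\mathbf E\operatorname{div}\mathsf m\ge\varsigma^2d/2 .$$
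Let $\mathcal S$ be the family of all signed sums of $N$ distinct members of the list $g$. Put $f_g(y)=\max_{w\in\mathcal S}\langle y,w\rangle$, which is nonnegative. On $\mathcal D$, the sum $\sum_j\omega_j$ belongs to $\mathcal S$. Since $\mathbf P(\mathcal D)\ge1/2$,

$$
\mathbf Ef_g\big(Y-\mathsf m^*(\theta)\big)\ge\varsigma^2d/4. \tag{14}
$$

*A true sample does not.* The family $\mathcal S$ consists of at most $(2n)^N$ vectors, each with law $\mathcal N(0,N\varsigma^2I_d)$. Also, $N\log(2n)\le3N\log(2D)\le d$. The vector $Y^*-\mathsf m^*(\theta)$ is independent of $g$ and has norm at most $2\sqrt d$. The Gaussian maximal inequality gives
$$\mathbf Ef_g\big(Y^*-\mathsf m^*(\theta)\big)\le C\varsigma N\sqrt{d\log(2D)} .$$
The function $f_g$ is $\Lambda$-Lipschitz with $\Lambda=\max_{w\in\mathcal S}\|w\|$. Gaussian concentration and a union bound give
$$\|\Lambda\|_{\mathbb L_2}\le C\varsigma\sqrt N\big(\sqrt d+\sqrt{N\log(2n)}\big)\le C\varsigma\sqrt{Nd}.$$
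Couple $Y$ and $Y^*$ optimally given $(\theta,g)$. By Cauchy–Schwarz and (13),
$$\mathbf Ef_g\big(Y-\mathsf m^*(\theta)\big)\le C\varsigma N\sqrt{d\log(2D)}+\|\Lambda\|_{\mathbb L_2}(\varepsilon+2).$$
Compare this with (14) and divide by $\varsigma\sqrt d$. Since $\varsigma\sqrt d\ge\sqrt V/4$, we obtain
$$\sqrt V\le CN\sqrt{\log(2D)}+C\sqrt N\,\varepsilon .$$
For $c_1$ small enough, the first term on the right is at most $\sqrt V/2$. Hence $\varepsilon\ge c\sqrt{V/N}$. ∎

### B.4 Proof of Corollary 1

The lower bounds are Theorem 3.

For the upper bounds, fix $h\le1/8$ and build a grid backwards. Take $\delta=h^2$ and $h_k=h\beta_{k+1}^2$, and stop once $T\ge\log(1/h)$. Since $\beta(t)^2\ge(t\wedge1)/2$, this grid has at most $Ch^{-1}\log(1/h)$ steps. On it, the right side of (4) is at most $C'(h\sqrt D+\mathfrak N)$.

With $N$ queries, Algorithm 1 can use $h=C\log(2N)/N$. Since $V\ge D$, its error is at most $C'\sqrt{V\log(2N)/N}$. The constant output $0$ has error at most $\sqrt D$. This output also covers the values of $N$ for which the mesh condition fails, since they are bounded in terms of $L$ and $\Gamma$. So $\mathcal R_N\le C'r_N^{\rm slow}\sqrt{\log(2N)}$ for every $N$.

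Algorithm 2 can use $h=C\log^2(2N)/N$. If $N\ge C'\sqrt V\log^2(2N)$, Theorem 2 applies. Since $vV\ge D$, the error is then at most $C'\sqrt{vV}\log^2(2N)/N$. ∎

### B.5 Proof of Proposition 2

Here $s(t,x)=-x$. With probability $V/B^2$, let $\zeta$ be $B$ times a uniformly chosen signed coordinate vector, and otherwise let $\zeta=0$. Its covariance is $(V/D)I_D$. The output is
$$Z_{K+1}=G+2\sum_{k\le K}w_k\zeta_k,\qquad w_k=h_k\prod_{j>k}(1-h_j),$$
where $G$ is a Gaussian vector independent of the noises. By telescoping, $\sum_kw_k=1-\prod_j(1-h_j)\ge1-e^{-T}$.

Let $f_R(x)=(\|x\|-R)_+$. Consider the disjoint events on which exactly one $\zeta_k$ is nonzero. Fatou's lemma and Cauchy–Schwarz give
$$\liminf_{B\to\infty}\mathbf Ef_R(Z_{K+1})^2\ge4V\sum_kw_k^2\ge\frac{4V(1-e^{-T})^2}{K+1}.$$
Since $f_R$ is 1-Lipschitz,
$$\mathsf W_2(\gamma^D,P^{\sf DDPM})\ge\|f_R(Z_{K+1})\|_{\mathbb L_2}-\|f_R(\xi)\|_{\mathbb L_2}.$$
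Let $B\to\infty$ and then $R\to\infty$. ∎

### B.6 Proof of Proposition 3

In class (I), take $X=\pm\frac12+\xi/(2\sqrt\lambda)$ with a fair independent sign, so that $b=1/4$ and $m=M=4\lambda$. In class (II), take the density proportional to $e^{\lambda x^2/2}$ on $[-1,1]$, so that $b=1$ and $M=\lambda$. The covariance bounds follow from properties (a), (c) and (f) in [AVD25, Section 2.2]. Both laws are symmetric and satisfy
$$\mathbf EX^2<1,\qquad\mathbf E|X|\ge\tfrac12,\qquad\mathbf P(|X|\le1/\lambda)\le e^{2-\lambda/2}.$$
For the first law, the last inequality is a Gaussian tail bound. For the second, it holds because the normalizing constant is at least $(2/\lambda)e^{\lambda/2-1}$.

Let $P^\theta$ be the tilt of $P^*$ by a small $\theta>0$. Its conditional laws are $\nu_{\sigma,x+\sigma^2\theta}$, so it satisfies Assumption 1 with the same constants. Since $\varphi(\sigma)\le1\wedge L\sigma^2$, (2) shows that its score differs from that of $P^*$ by at most
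$$\theta\,\frac{\alpha}{\beta^2}\Big(1\wedge\frac{L\beta^2}{\alpha^2}\Big)\le2L\theta .$$
Use the score of $P^\theta$ as the estimator. By Theorem 1 applied to $P^\theta$, the output law converges to $P^\theta$ in $\mathsf W_2$. The hypothesis therefore implies that $w_\theta:=\mathsf W_2(P^*,P^\theta)\le2AL\theta$.

Choose a smooth odd nondecreasing function $f$ with $f=1$ on $[1/\lambda,\infty)$ and $|f'|\le2\lambda$. Taylor's formula along an optimal coupling gives
$$\int f\,d(P^\theta-P^*)\le\|f'\|_{\mathbb L_2(P^*)}\,w_\theta+\tfrac12\|f''\|_\infty w_\theta^2 .$$
Divide by $\theta$ and let $\theta\to0$. The left side tends to $\mathbf E[Xf(X)]\ge\frac12-\frac1\lambda\ge\frac14$. Hence
$$\tfrac14\le2AL\cdot2\lambda e^{1-\lambda/4}.$$
Since $L=1+\lambda$, the claim follows. ∎

## C Proofs of the lemmas

### C.1 Proof of Lemma 1: one exact step is nearly Gaussian

Write $R=R_k(u,\cdot)$ and $\varsigma^2=e^{2h_k}-1\le3h_k$. Since $L\varsigma^2/\beta_{k+1}^2\le3/8$, (2) gives $-\nabla^2\log R\succcurlyeq I_D/(2\varsigma^2)$. By (F1), $\operatorname{Cov}(R)\preccurlyeq2\varsigma^2I_D$.

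Let $Q=\mathcal N(G_k(u),\varsigma^2I_D)$. The field $\nabla\log(dR/dQ)$ equals $s_{k+1}$ plus a constant. It is centered under $R$, because $\int\nabla\log R\,dR=0$ and $R$ has the same mean as $Q$. By (F3),
$$\mathsf W_2^2(R,Q)\le\varsigma^4\int\|s_{k+1}(y)-s_{k+1}(G_k(u))\|^2R(dy)\le\frac{2L^2\varsigma^6D}{\beta_{k+1}^4}\le CL^2h^2h_kD .$$
Replacing $\varsigma^2$ by $2h_k$ costs a further $|\varsigma-\sqrt{2h_k}|\sqrt D\le Ch\sqrt{h_kD}$. ∎

### C.2 Proof of Lemma 2: averaging random tilts

Let $\Lambda(\theta)=\log\int e^{\langle\theta,w\rangle}\nu(dw)$. The density of $\mathbf E\nu^\theta$ with respect to $\nu$ is $f(w)=\mathbf Ee^{\langle\theta,w\rangle-\Lambda(\theta)}$. Its derivatives satisfy
$$\nabla^jf(w)=\mathbf E\big[\theta^{\otimes j}e^{\langle\theta,w\rangle-\Lambda(\theta)}\big],\qquad\int\nabla^jf\,d\nu=\mathbf E\theta^{\otimes j}.$$
Put $a_j=\int\|\nabla^jf\|_F^2\,d\nu$. The Poincaré inequality, applied to each entry of $\nabla^jf$, gives
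$$a_j\le\|\mathbf E\theta^{\otimes j}\|_F^2+\mathsf c\,a_{j+1}.$$
By Jensen's inequality, $\mathsf c^ja_j\le2^{-j}\,\mathbf Ee^{\Lambda(2\theta)-2\Lambda(\theta)}$. This tends to $0$, because $\theta$ is bounded and $\Lambda$ is continuous. Iterating, with $\theta'$ an independent copy of $\theta$, we get
$$1+\chi^2(\mathbf E\nu^\theta\|\nu)=a_0\le\sum_{j\ge0}\mathsf c^j\,\mathbf E\langle\theta,\theta'\rangle^j .$$
The terms $j=0$ and $j=1$ equal $1$ and $0$. Since $\mathsf c|\langle\theta,\theta'\rangle|\le1/2$, the remaining terms sum to at most
$$2\mathsf c^2\,\mathbf E\langle\theta,\theta'\rangle^2=2\mathsf c^2\|\operatorname{Cov}\theta\|_F^2.$$
This is the claimed bound. ∎

### C.3 Proof of Lemma 3: stability of the output law

Let $\Phi=\sqrt{\varphi\psi}$, which is nondecreasing, and set $\ell_k=\Phi(\sigma_k)\alpha_k/\beta_k^2$.

**The bounds (3).** First,
$$\ell_k\beta_k=\frac{\Phi(\sigma_k)}{\sigma_k}\le\int_{\sigma_k}^\infty\frac{\Phi(\sigma)}{\sigma^2}\,d\sigma\le\Gamma.$$
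Next, the substitution $\sigma=\beta(t)/\alpha(t)$ turns $\sigma^{-2}d\sigma$ into $\alpha(t)\beta(t)^{-3}dt$. For $t\in[T-t_{k+1},T-t_k]$, (6) gives
$$\Phi(\sigma)\frac{\alpha(t)}{\beta(t)^3}\ge e^{-1/8}\Big(\frac45\Big)^{3/2}\frac{\ell_{k+1}}{\beta_{k+1}}\ge\frac{\ell_{k+1}}{2\beta_{k+1}} .$$
Integrating over each interval and summing proves the second bound in (3).

**Part (a).** We have $\nu_{\sigma,x}^\theta=\nu_{\sigma,x+\sigma^2\theta}$. So the log-Laplace transform $\Lambda$ of $\nu_{\sigma,x}$ has Hessian $\preccurlyeq\varphi(\sigma)I_D$ everywhere, and
$$\chi^2(\nu_{\sigma,x}^\theta\|\nu_{\sigma,x})=e^{\Lambda(2\theta)-2\Lambda(\theta)}-1\le e^{\varphi(\sigma)\|\theta\|^2}-1 .$$
Divide the segment from $x$ to $x'$ into equal pieces and apply (F2) to each piece. Letting the number of pieces tend to infinity gives

$$
\mathsf W_2(\nu_{\sigma,x},\nu_{\sigma,x'})\le2\Phi(\sigma)\sigma^{-2}\|x-x'\|. \tag{15}
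$$

Taking $\sigma=\sigma_k$, $x=y/\alpha_k$ and $x'=y'/\alpha_k$ proves (a).

**Part (b).** Put $\sigma=\sigma_k$, $x=y/\alpha_k$ and $j=J/\alpha_k$, so that $\|j\|^2\le\sigma^2/(8L)$. Split $\sigma^2=\bar\sigma^2+\varsigma^2$ with $\varsigma^2=\sigma^2/(2L)$. Let $p$ be the density of $X+\bar\sigma\xi$, and define
$$\mathsf K_x(dw)\propto p(w)\,e^{-\|w-x\|^2/(2\varsigma^2)}\,dw .$$
By the Markov property, $\nu_{\sigma,x}=\int\nu_{\bar\sigma,w}\,\mathsf K_x(dw)$ for every $x$.

Tweedie's formula gives $\nabla^2\log p\preccurlyeq(L-1)\bar\sigma^{-2}I_D$. Moreover,
$$\frac1{\varsigma^2}-\frac{L-1}{\bar\sigma^2}=\frac{2L^2}{(2L-1)\sigma^2}\ge\frac L{\sigma^2}.$$
By (F1), $\mathsf K_x$ has Poincaré constant $\mathsf c=\sigma^2/L$.

The measure $\mathsf K_{x+j}$ is the tilt of $\mathsf K_x$ by $\theta=j/\varsigma^2$, and $\mathsf c\|\theta\|^2=4L\|j\|^2/\sigma^2\le1/2$. Lemma 2 and (F2) yield
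$$\mathsf W_2(\mathbf E\mathsf K_{x+j},\mathsf K_x)\le8\sqrt{2L}\;\sigma^{-1}\|\operatorname{Cov}j\|_F .$$
By (15) and $\sigma^2/2\le\bar\sigma^2\le\sigma^2$, the map $w\mapsto\nu_{\bar\sigma,w}$ is $4\Phi(\sigma)\sigma^{-2}$-Lipschitz in $\mathsf W_2$. By (F4),
$$\mathsf W_2(\mathbf E\nu_{\sigma,x+j},\nu_{\sigma,x})\le C\sqrt L\,\frac{\Phi(\sigma)}{\sigma^3}\|\operatorname{Cov}j\|_F=C\sqrt L\,\frac{\ell_k}{\beta_k}\|\operatorname{Cov}J\|_F .$$
This proves (b). ∎

### C.4 Proof of Lemma 4: light-tailed noise

**Sub-Gaussian noise.** Put $\epsilon=t\kappa^2$. If $\epsilon>1/2$, the obvious coupling gives $\mathsf W_2^2\le\epsilon D\le2\epsilon^2D$.

Otherwise, let $\tilde\zeta$ be an independent copy of $\zeta$. The $\chi^2$ divergence of $\mathrm{Law}(\xi+\sqrt t\zeta)$ from $\gamma^D$ satisfies
$$1+\chi^2=\mathbf Ee^{t\langle\zeta,\tilde\zeta\rangle}\le\mathbf Ee^{t^2\kappa^2\|\zeta\|^2/2}=\mathbf Ee^{t\kappa\langle\zeta,\xi\rangle}\le\mathbf Ee^{\epsilon^2\|\xi\|^2/2}=(1-\epsilon^2)^{-D/2}.$$
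By (F3) and $\mathrm{KL}\le\log(1+\chi^2)$, we again get $\mathsf W_2^2\le2\epsilon^2D$.

**Independent coordinates.** Since $\mathsf W_2^2$ is additive over product measures, it suffices to treat $D=1$. Put $\eta=\sqrt t\,\zeta$. Let $\eta'$ be the centered version of $\eta\mathbf 1_{\{|\eta|\le1/4\}}$, so that $|\eta'|\le1/2$.

Tilting $\gamma^1$ by $\eta'$ translates it by $\eta'$. Lemma 2 and (F2) therefore give
$$\mathsf W_2(\mathrm{Law}(\xi+\eta'),\gamma^1)\le2\sqrt2\,\mathbf E\eta^2\le2\sqrt2\,t\kappa^2.$$
Finally, $\|\eta-\eta'\|_{\mathbb L_2}\le4(\mathbf E\eta^4)^{1/2}\le4t\kappa^2$. The triangle inequality completes the proof. ∎
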